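# Optimal Sample and Shot Counts for Policy Gradients of Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequeira, Santos and Barbosa proved that the policy gradient of a softmax variational quantum policy can be estimated from a number of samples logarithmic in the number $k$ of parameters. Their estimator runs many shots for every parameter at every visited state. We show that a constant number of shots per parameter and per *trajectory* suffices, up to an additive term that depends on the dimension of the data encoding but not on the accuracy. With horizon $T$, effective horizon $H$, inverse temperature $\beta$ and rewards bounded by $R$, the optimal number of trajectories is of order $N_0=\beta^2R^2T^2H\epsilon^{-2}\log(k/\delta)$. At high precision, the optimal total number of shots, including those spent on choosing actions, is of order $(k+\beta^2T)N_0$. A single estimator attains both bounds. The lower bounds hold for all adaptive estimators that use the circuit as a black box.

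## 1 Introduction

A Variational Quantum Circuit (VQC) can serve as the policy of a Reinforcement Learning agent. Training it with REINFORCE [2] consumes two resources: *samples*, which are states visited in the environment, and *shots*, which are executions of the circuit.

Sequeira, Santos and Barbosa [1] bounded both. Their Lemma 1 states that

$$NT=O\!\left(\frac{\beta^2R^2T^3}{\epsilon^2(1-\gamma)^4}\log\frac k\delta\right)$$

samples estimate every coordinate of the gradient within $\epsilon$, with probability $1-\delta$. Here $N$ is the number of trajectories and $\gamma$ is the discount. Their Lemma 2 charges $O(|A|NT\epsilon_{\langle\rangle}^{-2}\log(k/\delta))$ shots, where $A$ is the action set and $\epsilon_{\langle\rangle}$ is the accuracy of each expectation value. That count covers the shifted circuits of one parameter, so the full gradient costs $k$ times as much. It also assumes that actions are drawn from the policy at no cost.

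Put

$$H=\sum_{t<T}\gamma^t,\qquad \Lambda=\beta RT\sqrt H,\qquad \ell=\log\frac k\delta,\qquad N_0=\frac{\Lambda^2\ell}{\epsilon^2}.$$

Known techniques, reviewed below, can be combined to reduce the costs to $O(N_0)$ trajectories and $O(kHN_0)$ shots. This paper removes the remaining factor $H$, which equals $T$ without discounting, and proves matching lower bounds. The results involve the dimension $D$ of a function space determined by the encoding. For the $n$-qubit circuit of [1], $D\le|A|3^n$ at every depth.

The contributions are the following:

- An estimator with $O(N_0)$ trajectories and $O(k\min\{N_0+DH/T,\;HN_0\})$ shots, at every accuracy, when actions are free as in [1].
- An estimator with $O(N_0)$ trajectories and $O((k+\beta^2T)N_0)$ shots in total, action selection included, for $\epsilon\le\Lambda/D^4$.
- Lower bounds of $\Omega(N_0)$ trajectories and $\Omega((k+\beta^2T)N_0)$ total shots.
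- A proof that, without discounting, the dependence on $D$ is optimal among on-policy estimators with $O(N_0)$ trajectories.

Section 2 discusses earlier work and Section 3 defines the policy gradient. Section 4 presents the circuit model, the estimator and the upper bounds. Section 5 states the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Jerbi et al. [3] showed that softmax circuit policies and their log-gradients can be approximated from estimated expectation values. Quantum speedups are available with coherent access to the environment [4], and Tavakoli and Heidari [5] give unbiased estimators in a fully quantum framework. Here the environment is classical.

Cancellation among score terms is a standard way to bound the variance of REINFORCE [6, 7]. Our trajectory count is a high-probability version of that argument, and we claim no novelty for it. Recent classical lower bounds [8, 9] concern policy optimization and do not count shots. Sweke et al. [10] showed that parameter-shift estimates stay unbiased with single shots and with randomly sampled terms of a sum. Applying this to the visited states gives the bound $O(kHN_0)$ above.

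For action selection, the Bernoulli race of Dughmi et al. [11, Theorems 3.2 and 3.4] gives an exact softmax draw from $O(\beta^4|A|^2\log(2\beta|A|))$ expected shots. Polylogarithmic dependence on $k$ is possible with collective measurements designed from a description of the circuit [12, 13, 14]. Such measurements lie outside the shot model of [1] and of this paper.

Several of our tools are borrowed. The finite-dimensional function space of an encoding was described in [15] and used for classical surrogates in [16]. That only a projection of the returns matters underlies compatible function approximation [17]. Estimating a linear functional through a representation of small $\ell_1$ norm is Elfving's method [18]. We also use barycentric spanners [19] and standard change-of-measure arguments [20]. The new step in the upper bound is a uniform estimate for the empirical REINFORCE functional. It shows that the functional has a representation whose total weight is about $\sqrt H$ times smaller than the bound given by its defining sum.

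## 3 Policy Gradients

Consider a Markov decision process with state space $\mathcal S$, finite action set $A$, horizon $T$ and rewards $|r_t|\le R$. Fix $\gamma\in(0,1]$ and $\beta\ge1$. The return from time $t$ is $G_t=\sum_{t'=t}^{T-1}\gamma^{t'-t}r_{t'}$.

A bounded preference function $p:\mathcal S\times A\to\mathbb R$ defines the policy $\pi_p(a|s)\propto e^{\beta p(s,a)}$. For bounded $f:\mathcal S\times A\to\mathbb R$, put

$$\psi_t[f]=\beta\Big(f(s_t,a_t)-\sum_b\pi_p(b|s_t)f(s_t,b)\Big),\qquad \Gamma_p[f]=\mathbb E_{\pi_p}\sum_{t<T}G_t\psi_t[f].$$

For preferences $h=h_\theta$ with derivatives $d_j=\partial h_\theta/\partial\theta_j$, the quantity estimated in [1] is

$$g=(\Gamma_h[d_1],\dots,\Gamma_h[d_k]).$$

For $\gamma=1$ this is the gradient of the expected total reward. For $\gamma<1$ it is the customary REINFORCE direction, which omits a factor $\gamma^t$ [21].

Exchanging the order of summation gives, for any sequence $\psi_t$,

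$$\sum_tG_t\psi_t=\sum_tr_te_t,\qquad e_t=\sum_{l=0}^t\gamma^l\psi_{t-l}.\tag{1}$$

Throughout, $0<\epsilon\le\Lambda$ and $0<\delta\le1/16$. The letters $c$ and $C$ denote positive absolute constants.

## 4 Quantum Policy Gradients

### 4.1 Embedding

A known encoding maps each $s\in\mathcal S$ to an $n$-qubit state $\rho_s$. Define

$$\mathcal F=\{(s,a)\mapsto\operatorname{Tr}(\rho_sB_a):B_a\text{ Hermitian}\},\qquad D=\dim\mathcal F.$$

Under the angle encoding of [1], the state of each qubit lies in the span of $I,\sigma_y,\sigma_z$. Hence $D\le|A|3^n$. For the CartPole circuit of [1], $D\le162$.

### 4.2 Parameterized model and measurement

In the circuit $U(\theta)$, each parameter $\theta_j$ occurs in one Pauli rotation $e^{-i\theta_jP_j/2}$. All other gates are fixed. A *shot* at $(s,\theta')$ prepares $\rho_s$, applies $U(\theta')$, and measures one readout qubit per action. It returns signs $Z_a$ with means

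$$h_{\theta'}(s,a)=\operatorname{Tr}\big(\rho_sU(\theta')^\dagger\sigma_z^aU(\theta')\big).$$

Let $\mathbf e_j$ be the $j$th unit vector. The parameter-shift rule [22] reads

$$d_j=\tfrac12\big(h_{\theta+\pi\mathbf e_j/2}-h_{\theta-\pi\mathbf e_j/2}\big).\tag{2}$$

Thus $h$ and all the $d_j$ belong to $\mathcal F$ and are bounded by $1$.

An *estimator* knows $\mathcal S$, the encoding, $\theta$ and the numerical parameters. It runs at most $N$ trajectories, and at most $Q$ shots at pairs $(s,\theta')$ of its choice. All its choices, including the actions, may be adaptive. For every environment and every circuit, its output must satisfy

$$\Pr(\|\hat g-g\|_\infty\le\epsilon)\ge1-\delta.$$

The circuit is therefore a black box, as it is for the estimator of [1].

A *policy oracle* supplies free independent draws from $\pi_h(\cdot|s)$. An estimator is *on-policy* if every action it executes is a fresh draw from this oracle.

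### 4.3 Classical post-processing

For a linear functional $\Phi$ on $\mathcal F$, write

$$\|\Phi\|_*=\sup\{\Phi[f]:f\in\mathcal F,\ \|f\|_\infty\le1\}.$$

Algorithm 1 lets contributions from different visited states cancel before any shifted circuit is run.

**Algorithm 1 (REINFORCE with a quadrature rule).**

1. Run $N$ trajectories under the policy. At each visited state $s_{it}$, draw a second independent action $a'_{it}$, which is not executed.
2. Form the functional
$$\hat\Gamma[f]=\frac\beta N\sum_{i,t}G_{it}\big(f(s_{it},a_{it})-f(s_{it},a'_{it})\big).$$
If it vanishes on $\mathcal F$, output $0$.
3. Find finitely many points $x_l\in\mathcal S\times A$ and real weights $\omega_l$ such that
$$\hat\Gamma[f]=\sum_l\omega_lf(x_l)\quad\text{for all }f\in\mathcal F,\qquad\|\omega\|_1\le2\|\hat\Gamma\|_*.$$
4. For each $j$, let $\hat g_j$ be the average of $q$ independent values obtained as follows. Draw $l$ with probability $|\omega_l|/\|\omega\|_1$, and draw a fair sign $\sigma$. Writing $x_l=(s,a)$, run one shot at $(s,\theta+\sigma\pi\mathbf e_j/2)$. The value is $\|\omega\|_1\operatorname{sgn}(\omega_l)\,\sigma Z_a$.

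Step 3 needs only the trajectories and the encoding, and the same rule serves all $k$ parameters.

### 4.4 Gradient estimation

The sum in Step 2 can have total weight as large as $2\beta RTH=2\Lambda\sqrt H$. The next lemma shows that weight $O(\Lambda)$ suffices once $NT\ge DH$.

**Lemma 1 (Norm of the empirical gradient functional).** *Run Steps 1 and 2 under any policy $\pi_p$. For $x>0$, with probability at least $1-5^De^{-x}$,*

$$\|\hat\Gamma\|_*\le32\Lambda\sqrt{1+\frac{xH}{NT}}.$$

The number of shots in Step 4 scales with the square of the total weight, which gives the main result.

**Theorem 1 (Samples and shots with a policy oracle).** *For every $N\ge CN_0$, Algorithm 1 with a suitable $q$ is an on-policy estimator using $N$ trajectories and*

$$Q\le C\,kN_0\min\Big\{1+\frac{DH}{NT},\ H\Big\}$$

*shots. In particular, $O(N_0T)$ samples and $O(k\min\{N_0+DH/T,\ HN_0\})$ shots suffice.*

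Since $H\le(1-\gamma)^{-1}$, the sample bound improves on [1] by a factor of at least $(1-\gamma)^{-3}$. Once $NT\ge DH$, the number of shots per parameter and trajectory falls from $O(|A|T\ell/\epsilon_{\langle\rangle}^2)$ to $O(1)$. The proofs are in Appendices A.1 and A.2.

At any accuracy, the oracle can be implemented with the race of [11], at the cost per action quoted in Section 2. At high precision it is cheaper to act with a classical model of the preferences, fitted on states that the policy visits.

**Theorem 2 (Total number of shots).** *If $\epsilon\le\Lambda/D^4$, there is an estimator without a policy oracle that uses $O(N_0)$ trajectories and*

$$O\big((k+\beta^2T)N_0\big)$$

*shots in total. The constants do not depend on $D$ or $|A|$.*

The proof is in Appendix A.3.

## 5 Optimality of the bounds

**Theorem 3 (Necessary samples and shots).** *Let $T\ge2$ and $\epsilon\le c\Lambda$. There are a state space and an encoding, independent of $\epsilon$, for which every estimator with two actions at $\theta=0$ satisfies:*

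*(a) $N\ge cN_0$, even with a policy oracle;*

*(b) $Q\ge ckN_0$, even with a policy oracle;*

*(c) $Q\ge c\beta^2TN_0$, if it has no policy oracle.*

*Each bound holds however large the other budget is. Part (b) also holds for an encoding with $D=4$.*

Both counts in Theorem 2 are therefore optimal in $k,\beta,R,T,\gamma,\epsilon$ and $\delta$. Part (b) shows that the logarithmic dependence on $k$ cannot extend to the shots for the whole gradient in this model.

The term involving $D$ in Theorem 1 is also necessary.

**Theorem 4 (Dependence on the encoding).** *Let $\gamma=1$, $T\ge2$, $D\ge4$, $r\ge1$, $\epsilon\le c\Lambda$ and $\delta\le\min\{1/16,1/k\}$. There are a state space and an encoding with $\dim\mathcal F\le D$ for which every on-policy estimator with $N\le rN_0$ needs*

$$Q\ge c\,k\min\{N_0+D/r^2,\ TN_0\}.$$

For constant $r$ this matches Theorem 1 for every $D$. Both theorems are proved in Appendix B.

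## 6 Conclusion

Parameter-shift derivatives need not be measured at every visited state. After the trajectories are compressed into a quadrature rule, $O(k)$ shots per trajectory suffice once $NT\ge DH$. At high precision, the optimal costs are $\Theta(N_0T)$ samples and $\Theta((k+\beta^2T)N_0)$ shots.

These are statistical results. The dimension $D$ can be exponential in the number of qubits, and we do not bound the classical cost of the linear program in Step 3. The lower bounds range over black-box circuits, so they do not exclude savings for a particular known ansatz. Two questions remain open here: the optimal total shot count when $\epsilon>\Lambda/D^4$, and the extension of Theorem 4 to discounted returns and off-policy estimators.

## Appendix A. Upper bounds on gradient estimation

### A.1 Norm of the empirical gradient functional

*Proof of Lemma 1.* Fix $f$ with $\|f\|_\infty\le1$. Along one trajectory put

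$$\tilde\psi_t=\beta\big(f(s_t,a_t)-f(s_t,a_t')\big),$$

with $\tilde\psi_t=0$ for $t<0$. Given $s_t$ and the past, $\tilde\psi_t$ has mean zero, and $|\tilde\psi_t|\le2\beta$. Define $e_t$ from $\tilde\psi$ as in (1).

Let $B=\lceil H\rceil$, so that $B\le\min\{T,2H\}$. Define the window sums $w_t=\sum_{l<B}\gamma^l\tilde\psi_{t-l}$. Then $e_t=\sum_{m\ge0}\gamma^{mB}w_{t-mB}$. For $m\ge1$,

$$B\gamma^{mB}\le\sum_{l=(m-1)B}^{mB-1}\gamma^l.$$

Hence $\sum_{m:\,0\le mB<T}\gamma^{mB}\le1+H/B\le2$, and $\sum_t|e_t|\le2\sum_t|w_t|$. By (1),

$$|\hat\Gamma[f]|\le\frac{2RB}{N}\,\bar X,\qquad \bar X=\frac1B\sum_{b=0}^{B-1}X_b,\qquad X_b=\sum_i\ \sum_{t\equiv b\ (\mathrm{mod}\ B)}|w_{it}|.\tag{3}$$

Put $v=4\beta^2H$ and $J=N\lceil T/B\rceil$. Conditionally on everything before a window, the Azuma–Hoeffding bound gives

$$\mathbb E\,e^{\lambda|w_{it}|}\le2e^{\lambda^2v/2}\qquad(\lambda>0).$$

Each $X_b$ involves at most $J$ windows, and these are disjoint. Successive conditioning yields $\mathbb E e^{\lambda X_b}\le2^Je^{J\lambda^2v/2}$. By Jensen's inequality, $\bar X$ satisfies the same bound. Chernoff's inequality then gives

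$$\Pr\Big(\bar X>\sqrt{2vJ(J+x)}\Big)\le2^Je^{-J-x}\le e^{-x}.$$

Since $BJ\le2NT$ and $J\ge NT/(2H)$, it follows from (3) that, with probability at least $1-e^{-x}$,

$$|\hat\Gamma[f]|\le4RT\sqrt{2v(1+x/J)}\le16\Lambda\sqrt{1+\frac{xH}{NT}}.$$

The unit ball of $(\mathcal F,\|\cdot\|_\infty)$ contains a $1/2$-net of at most $5^D$ points. The norm $\|\hat\Gamma\|_*$ is at most twice the maximum of $|\hat\Gamma|$ on this net. A union bound proves the lemma. ∎

### A.2 Samples and shots with a policy oracle

*Proof of Theorem 1.* We prove a slightly stronger statement, needed in A.3. If Step 1 uses any policy $\pi_p$, then Algorithm 1 estimates $(\Gamma_p[d_j])_j$ with the stated guarantee and costs. The theorem is the case $p=h$.

**Sampling error.** Take $f=d_j$ in the notation of A.1, and let $\Xi=\sum_tr_te_t$ be the contribution of one trajectory. The second actions do not affect the environment, so $\mathbb E\Xi=\Gamma_p[d_j]$. We have $|\Xi|\le R\sum_t|e_t|$, so convexity and the Azuma–Hoeffding bound give

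$$\mathbb E\cosh(\lambda\Xi)\le\frac1T\sum_t\mathbb E\cosh(\lambda RTe_t)\le e^{2\lambda^2\Lambda^2}.$$

If $\Xi^*$ is an independent copy of $\Xi$, then

$$\mathbb Ee^{\lambda(\Xi-\mathbb E\Xi)}\le\mathbb E\cosh(\lambda(\Xi-\Xi^*))\le\mathbb E\cosh(2\lambda\Xi)\le e^{8\lambda^2\Lambda^2}.$$

Averaging over $N\ge CN_0$ trajectories, we obtain

$$\Pr\big(|\hat\Gamma[d_j]-\Gamma_p[d_j]|>\epsilon/2\big)\le2e^{-N\epsilon^2/(128\Lambda^2)}\le\frac\delta{3k}.$$

**Existence of the quadrature rule.** Let $K\subset\mathcal F^*$ be the convex hull of the functionals $f\mapsto\pm f(x)$, for $x\in\mathcal S\times A$. Its polar is the unit ball of $\mathcal F$. By the bipolar theorem, the closure of $K$ is the unit ball of $\|\cdot\|_*$. A convex set in finite dimension contains the interior of its closure. Thus $\hat\Gamma/(2\|\hat\Gamma\|_*)\in K$, which is the representation required in Step 3.

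**Shot error.** Apply Lemma 1 with $x=D\log5+\log(3/\delta)$, and use $\ell\le N$ and $H\le T$. Also, $\|\hat\Gamma\|_*\le2\Lambda\sqrt H$ always holds, because $|G_t|\le RH$. With probability at least $1-\delta/3$, therefore,

$$\|\omega\|_1^2\le W^2:=C\Lambda^2\min\Big\{1+\frac{DH}{NT},\ H\Big\}.$$

Condition on data from Step 1 for which this holds. By (2), each value in Step 4 has mean

$$\sum_l\omega_ld_j(x_l)=\hat\Gamma[d_j],$$

and it lies in $[-W,W]$. Choose $q=\lceil8W^2\epsilon^{-2}\log(6k/\delta)\rceil$. Hoeffding's inequality bounds the probability that $|\hat g_j-\hat\Gamma[d_j]|>\epsilon/2$ by $\delta/(3k)$.

The failure probabilities sum to at most $\delta$, and the number of shots is $kq$. ∎

### A.3 Total number of shots

Let $\nu_p$ be the law of $(s_t,a_t)$ under $\pi_p$, with $t$ uniform in $\{0,\dots,T-1\}$. Write $\|\cdot\|_{\nu_p}$ for the corresponding $L^2$ norm.

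**Lemma 2 (Perturbation of the preferences).** *Let $\|f\|_\infty\le1$. There is a linear functional $\Phi_f$ such that, for every bounded $\Delta$,*

$$|\Phi_f[\Delta]|\le2\Lambda\beta\sqrt T\,\|\Delta\|_{\nu_h},\qquad \big|\Gamma_{h+\Delta}[f]-\Gamma_h[f]-\Phi_f[\Delta]\big|\le5\Lambda\beta^2T\|\Delta\|_\infty^2.$$

*Proof.* Consider the preferences $h+x\Delta$ for $x\in[0,1]$. Put

$$\Xi=\sum_tG_t\psi_t[f],\qquad Y=\sum_t\psi_t[\Delta],\qquad\kappa=\beta\sqrt T\|\Delta\|_\infty.$$

The derivative in $x$ of the log-likelihood of a trajectory is $Y$. The likelihood ratios and their derivatives are bounded, so we may differentiate under the expectation. With primes denoting derivatives in $x$,

$$(\Gamma_{h+x\Delta}[f])'=\mathbb E[\Xi Y+\Xi'],\qquad(\Gamma_{h+x\Delta}[f])''=\mathbb E[\Xi(Y^2+Y')+2\Xi'Y+\Xi''].$$

Let a subscript $t$ denote moments over an action drawn from the policy at $s_t$. Then

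$$Y'=-\beta^2\sum_t\operatorname{Var}_t\Delta,\qquad \Xi'=-\beta^2\sum_tG_t\operatorname{Cov}_t(f,\Delta),$$

$$\Xi''=-\beta^3\sum_tG_t\,\mathbb E_t\big[(f-\mathbb E_tf)(\Delta-\mathbb E_t\Delta)^2\big].$$

Orthogonality of martingale differences and (1) give $\|\Xi\|_2\le\Lambda$ for every $x$. At $x=0$, orthogonality and the Cauchy–Schwarz inequality give

$$\|Y\|_2\le\beta\sqrt T\|\Delta\|_{\nu_h},\qquad\mathbb E|\Xi'|\le\beta^2RHT\|\Delta\|_{\nu_h}\le\Lambda\beta\sqrt T\|\Delta\|_{\nu_h}.$$

Define $\Phi_f[\Delta]$ as the first derivative at $0$. It is linear in $\Delta$ and satisfies the first claim.

For every $x$, the variable $Y$ is sub-Gaussian with variance proxy $\kappa^2$. Hence $\mathbb E|Y|\le\kappa$ and $\mathbb EY^4\le16\kappa^4$. The formulas above also give

$$|Y'|\le\kappa^2,\qquad|\Xi'|\le\Lambda\kappa,\qquad|\Xi''|\le2\Lambda\kappa^2.$$

The second derivative is thus at most $(4+1+2+2)\Lambda\kappa^2$ in absolute value. Taylor's theorem gives the second claim. ∎

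*Proof of Theorem 2.* The assumption on $\epsilon$ gives $N_0\ge D^8\ell$. We will use the bound $\log(CD/\delta)=O(D\ell)$.

Fix a basis $f_1,\dots,f_D$ of $\mathcal F$. Choose points $x_1,\dots,x_D$ at which $|\det(f_i(x_l))|$ is at least half its supremum. By Cramer's rule, there are $\chi_l\in\mathcal F$ with $\|\chi_l\|_\infty\le2$ such that $f=\sum_lf(x_l)\chi_l$ for all $f\in\mathcal F$. With $\|f\|_{\rm sp}^2=D^{-1}\sum_lf(x_l)^2$, this implies

$$\|f\|_\infty\le2\sum_l|f(x_l)|\le2D\|f\|_{\rm sp}.\tag{4}$$

**Stage 1: a rough model.** Estimate each $h(x_l)$ within $1/(8D^3\beta\sqrt T)$, with total failure probability at most $\delta/8$. By Hoeffding's inequality this takes $O(\beta^2TD^8\ell)=O(\beta^2TN_0)$ shots. By (4), the interpolant $h_0\in\mathcal F$ satisfies

$$\|h_0-h\|_\infty\le\frac1{4D^2\beta\sqrt T}.$$

At each state, Hoeffding's lemma bounds the KL divergence between the two policies by $\beta^2\|h_0-h\|_\infty^2/2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\nu_h,\nu_{h_0})\le1/(8D^2)$. Using (4) again,

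$$\|f\|_{\nu_h}^2\le\|f\|_{\nu_{h_0}}^2+\tfrac12\|f\|_{\rm sp}^2\qquad(f\in\mathcal F).$$

**Stage 2: choosing where to measure.** Run $N_1=O(D^5\ell)=O(N_0)$ trajectories under $\pi_{h_0}$, which requires no shots. From each trajectory keep the state-action pair at a uniformly random time. Let $\|\cdot\|_{\rm emp}$ be the $L^2$ norm of the empirical distribution of these pairs.

With probability at least $1-\delta/8$, the empirical means of all the products $\chi_l\chi_{l'}$ are within $1/(2D^2)$ of their means under $\nu_{h_0}$. On this event,

$$\big|\|f\|_{\rm emp}^2-\|f\|_{\nu_{h_0}}^2\big|\le\frac{(\sum_l|f(x_l)|)^2}{2D^2}\le\tfrac12\|f\|_{\rm sp}^2.$$

Therefore

$$\|f\|_{\nu_h}^2\le\|f\|_{\rm emp}^2+\|f\|_{\rm sp}^2\qquad(f\in\mathcal F).\tag{5}$$

**Stage 3: an accurate model.** Condition on the success of the first two stages. Let $Q_1=C_1\beta^2TN_0$, where $C_1$ is a large absolute constant. At parameter $\theta$, run $\lceil Q_1/N_1\rceil$ shots at each retained pair and $\lceil Q_1/D\rceil$ shots at each $x_l$. This takes $O(Q_1)$ shots.

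List the measured pairs, with repetition, as $\xi_i$, and let $Z_i$ be the corresponding outcomes. Then

$$\|f\|_X^2:=\sum_if(\xi_i)^2\ge Q_1\big(\|f\|_{\rm emp}^2+\|f\|_{\rm sp}^2\big).\tag{6}$$

Let $\hat h\in\mathcal F$ be the least-squares fit to the outcomes, and put $\Delta=\hat h-h$.

Suppose a linear functional satisfies $|\Phi[f]|\le b\|f\|_X$ on $\mathcal F$. Its Riesz representer $\phi\in\mathcal F$ has $\|\phi\|_X\le b$. The normal equations give $\Phi[\Delta]=\sum_i\phi(\xi_i)(Z_i-h(\xi_i))$. By Hoeffding's inequality,

$$\Pr(|\Phi[\Delta]|>x)\le2e^{-x^2/(2b^2)}.\tag{7}$$

For $\Phi=\Phi_{d_j}$, Lemma 2, (5) and (6) allow $b=2\Lambda\beta\sqrt{T/Q_1}$. Thus $|\Phi_{d_j}[\Delta]|\le\epsilon/4$ for all $j$, except with probability $2ke^{-C_1\ell/128}\le\delta/8$.

For evaluation at $x_l$, (6) allows $b=\sqrt{D/Q_1}$. By (4) and (7), $\|\Delta\|_\infty^2\le CD^4\ell/Q_1$ except with probability $\delta/8$. The remainder in Lemma 2 is then at most

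$$\frac{5CD^4\epsilon^2}{C_1\Lambda}\le\frac{5C\epsilon}{C_1}\le\frac\epsilon4.$$

Hence $|\Gamma_{\hat h}[d_j]-g_j|\le\epsilon/2$ for every $j$.

**Stage 4: the gradient.** Run Algorithm 1 under the classically known policy $\pi_{\hat h}$, with accuracy $\epsilon/2$ and failure probability $\delta/2$. By A.2, it estimates $(\Gamma_{\hat h}[d_j])_j$ from $O(N_0)$ trajectories. It uses $O(kN_0)$ shots, because $D\le N_0$.

Adding the errors, failure probabilities and costs of the four stages proves the theorem. ∎

## Appendix B. Lower bounds on gradient estimation

### B.1 Circuits and testing inequalities

Take $A=\{\pm1\}$ and evaluate the gradient at $\theta=0$. Set

$$T_1=\lfloor T/2\rfloor,\qquad T_2=T-T_1,\qquad u=700\,\epsilon/\Lambda.$$

The assumption $\epsilon\le c\Lambda$ ensures $u\le1/2$.

The encoding writes finitely many bits of $s$ in the computational basis and leaves the other qubits in $|0\rangle$. Assign to each encoded string an angle $\varphi$ and a distribution of $z\in\{\pm1\}^k$. Build the circuit as follows.

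1. Fixed gates, controlled on the string, prepare $k$ ancillas whose basis outcomes have that distribution. They also apply $R_y(\varphi-\pi/2)$ to a readout qubit.
2. For each $j$, apply $R_y(\theta_j)$ to the readout qubit between two CNOTs controlled by ancilla $j$. This acts as $R_y(z_j\theta_j)$.
3. Use one more ancilla to flip the readout with probability $1/4$. Write its complement to a second readout qubit.

A shot then returns one bit of data, and

$$h_\theta(s,a)=\frac a2\,\mathbb E_z\sin(\varphi+\theta\cdot z).\tag{8}$$

If $\varphi=0$, the policy at $\theta=0$ is uniform and $\psi_t[d_j]=\beta a_t\mathbb E[z_j]/2$. If $z$ is uniform, then $h_\theta(s,a)=\frac a2\sin\varphi\prod_j\cos\theta_j$, and all $d_j$ vanish at $\theta=0$.

We use the chain rule for the KL divergence of transcripts, together with two elementary facts. First, the divergence from a random sign of mean $p$ to one of mean $p'$ is at most $(p-p')^2/(1-p'^2)$. Second, data processing shows that for any event $E$ with $P(E)\ge1-\delta$,

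$$\mathrm{KL}(P\|P')\ge(1-\delta)\log\frac1{P'(E)}-\log2.\tag{9}$$

For $\delta\le1/16$, the right side is at least $\ell/2$ when $P'(E)\le\delta/k$. It is at least $\frac12\log(1/\delta)$ when $P'(E)\le\delta$.

### B.2 Necessary samples and shots

*Proof of Theorem 3.* Each trajectory begins with a uniform context $\zeta\in\{\pm1\}^k$. It has a first phase of $T_1$ steps and a second phase of $T_2$ steps. Between them the environment draws a sign $y$. The state records the whole history, but only $\zeta$ and the phase are encoded.

In the first phase, rewards are zero and $z$ is uniform. In the second phase $\varphi=0$, and

$$r_{T_1+t}=Ry\sin(E_t/\sqrt H),\qquad E_t=\sum_{l=0}^t\gamma^la_{T_1+t-l}.$$

The actions of the second phase are fair signs independent of $(y,\zeta)$. Let $\bar z(\zeta)$ be the mean of $z$ in that phase. By (1),

$$g=\lambda\,\mathbb E[y\,\bar z(\zeta)],\qquad\lambda=\frac{\beta R}2\sum_{t<T_2}\mathbb E\big[E_t\sin(E_t/\sqrt H)\big].$$

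To bound $\lambda$, put $V_t=\sum_{l\le t}\gamma^{2l}$. Then $V_t\le H$ and

$$V_t\ge\frac12\sum_{l\le t}\gamma^l\ge\frac{(t+1)H}{2T}.$$

For angles in $[0,1]$ we have $\sin x\ge0.84x$ and $\prod\cos x_l\ge1-\sum x_l^2/2$. Hence

$$\mathbb E\big[E_t\sin(E_t/\sqrt H)\big]=\sum_{l\le t}\gamma^l\sin\frac{\gamma^l}{\sqrt H}\prod_{l'\le t,\ l'\ne l}\cos\frac{\gamma^{l'}}{\sqrt H}\ge\frac{0.42\,V_t}{\sqrt H}.$$

Since $\sum_{t<T_2}V_t\ge TH/16$, we get $\lambda\ge\Lambda/80$. In particular, $\lambda u/4>2\epsilon$.

**(a)** Take $\varphi=0$ in the first phase and $z=\zeta$ in the second. In instance $0$, the sign $y$ is fair. In instance $j\in\{1,\dots,k\}$, its conditional mean is $u\zeta_j$. The gradients are $0$ and $\lambda u\mathbf e_j$, so the events of being correct for the $k+1$ instances are disjoint.

Write $P_j$ for the law of the transcript in instance $j$. For some $j\ge1$, the event of being correct for instance $j$ has $P_0$-probability at most $\delta/k$. By (9), $\mathrm{KL}(P_j\|P_0)\ge\ell/2$. Only the law of $y$ differs between the two instances, so this divergence is at most $Nu^2$. Thus $N\ge\ell/(2u^2)\ge cN_0$.

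**(b)** Take $y=1$, and $\varphi=0$ in the first phase. In instance $v\in\{\pm1\}^k$, the second-phase signs $z_j$ are independent with means $uv_j$. The context is unused, and omitting it gives $D=4$. The gradient is $\lambda uv$. The environment and the policy at $\theta=0$ do not depend on $v$.

The only informative observations are second-phase shots. At parameter $\theta'$ their mean is

$$m_v=\tfrac12\operatorname{Im}\prod_j(\cos\theta'_j+iuv_j\sin\theta'_j).$$

Let $v^j$ be $v$ with coordinate $j$ reversed, and put $x_j=(1-u^2)\sin^2\theta'_j$. Then

$$\sum_j(m_v-m_{v^j})^2\le\frac{u^2}{1-u^2}\sum_jx_j\prod_{l\ne j}(1-x_l)\le\frac{4u^2}3.$$

The last sum is at most $1$ because it is the probability that exactly one of $k$ independent events occurs. Since all the means lie in $[-1/2,1/2]$, the chain rule gives

$$\sum_j\mathrm{KL}(P_v\|P_{v^j})\le2u^2Q.$$

The events of being correct for $v^1,\dots,v^k$ have total $P_v$-probability at most $\delta$. By (9) and the convexity of $-\log$,

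$$\sum_j\mathrm{KL}(P_{v^j}\|P_v)\ge k\ell/2.$$

The left sides of the last two displays have the same average over $v$. Hence $Q\ge k\ell/(4u^2)\ge ckN_0$.

**(c)** Put $\alpha=T_1^{-1/2}$ and $\eta=u\alpha/\beta\le1/2$. In every instance, $y$ has conditional mean $\sin(\alpha\sum_{t<T_1}a_t)$, and $z=\zeta$ in the second phase. In the first phase, instance $0$ has $\varphi=0$, while instance $j$ has $\sin\varphi=2\eta\zeta_j$.

In instance $0$ the gradient vanishes. In instance $j$, the first-phase actions of the policy are independent given $\zeta$, with mean $\tau\zeta_j$, where $\tau=\tanh(u\alpha)$. Therefore

$$\mathbb E[y\mid\zeta]=\zeta_j\operatorname{Im}(\cos\alpha+i\tau\sin\alpha)^{T_1}.$$

The complex power has modulus at least $\cos^{T_1}\alpha\ge1/2$. Its argument is $T_1\arctan(\tau\tan\alpha)$. This lies in $[0.7u,1.56u]$, because $0.9u\alpha\le\tau\le u\alpha$, $\alpha\le\tan\alpha\le1.56\alpha$, and $\pi x/4\le\arctan x\le x$ on $[0,1]$. The imaginary part is thus at least $u/4$. The gradient is a multiple of $\mathbf e_j$ of size greater than $2\epsilon$.

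As in (a), $\mathrm{KL}(P_j\|P_0)\ge\ell/2$ for some $j$. The environment is the same in all instances. Without an oracle, only first-phase shots are informative, and each contributes at most $\eta^2$ to the divergence. Hence

$$Q\ge\frac{\ell}{2\eta^2}=\frac{\beta^2T_1\ell}{2u^2}\ge c\beta^2TN_0.\qquad∎$$

### B.3 Dependence on the encoding

*Proof of Theorem 4.* Let

$$M=\big\lceil8u^2r^2N_0^2/\ell\big\rceil=\Theta(r^2N_0),\qquad m=\min\Big\{T_1,\Big\lfloor\frac{D-2}{2M}\Big\rfloor\Big\}.$$

Theorem 3(b) gives $Q\ge ckN_0$ with dimension $4$. This settles the case $m=0$, where $D=O(r^2N_0)$. For $m\ge1$ we have $m\ge\min\{T/3,\ D/(8M)\}$, so it suffices to prove $Q\ge ckmN_0$.

**Instances.** There are $M$ disjoint tracks of $m$ cells each. A trajectory chooses a uniform track and spends $b=\lfloor T_1/m\rfloor$ steps in each of its cells. It then stays in a common idle cell. The state records the history, but only the current cell is encoded. Thus $\dim\mathcal F=2(mM+1)\le D$.

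In (8), take $\varphi=0$ everywhere. Take $z$ uniform in the idle cell, and equal to a fixed label $z(x)\in\{\pm1\}^k$ in each other cell $x$. The policy is uniform.

Let $A_x$ be the sum of the actions taken in cell $x$. Let $\sigma_x$ be its sign, with ties broken by the first of those actions. By symmetry, $\sigma_x$ is a fair sign independent of $|A_x|$. With $\alpha=m^{-1/2}$, put

$$\phi_j=\sin\Big(\alpha\sum_{x\in\text{track}}\sigma_xz_j(x)\Big).$$

After the track, the environment draws a sign $y$. Its conditional mean is $0$ in instance $0$ and $u\phi_j$ in instance $j$. Each of the last $T_2$ rewards equals $Ry$, and all other rewards are zero.

In instance $0$ we have $g=0$. Khintchine's inequality gives $\mathbb E|A_x|\ge\sqrt{b/2}$, and $mb\ge T/6$. So in instance $j$, for every choice of labels,

$$g_j=\frac{\beta RT_2}{2}\,u\,m\,\mathbb E|A_x|\,\sin\alpha\,\cos^{m-1}\alpha\ge\frac{u\Lambda}{40}>2\epsilon.$$

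Now draw all label coordinates as independent fair signs. Let $P_j$ be the resulting law of the transcript $V$, including the estimator's internal randomness. By (9) and $\delta\le1/k$,

$$\mathrm{KL}(P_0\|P_j)\ge\tfrac12\log(1/\delta)\ge\ell/4\qquad(j=1,\dots,k).\tag{10}$$

**Information in the shots.** The estimator is on-policy, so we may give it all $N$ trajectories before its first shot. Work under instance $0$ and condition on the trajectories, which are then independent of the labels.

Each shot depends on the label of at most one cell. Hence the labels of distinct cells are independent given $V$. Put $\mu_{xj}=\mathbb E[z_j(x)\mid V]$. For $x\ne x'$,

$$\mathbb E[\mu_{xj}\mu_{x'j}]=\mathbb E[z_j(x)z_j(x')]=0.\tag{11}$$

Each shot gives one bit, and the label coordinates are initially independent. Pinsker's inequality therefore gives

$$\sum_{x,j}\mathbb E\mu_{xj}^2\le2\sum_{x,j}I(z_j(x);V)\le2I(\text{labels};V)\le2Q.\tag{12}$$

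For any one trajectory, conditional independence yields

$$\mathbb E[\phi_j\mid V]=\operatorname{Im}\prod_x(\cos\alpha+i\sigma_x\mu_{xj}\sin\alpha).$$

The product has modulus at most $1$ and argument $\sum_x\arctan(\sigma_x\mu_{xj}\tan\alpha)$. Since $|\arctan t-t|\le|t|^3/3$ and $\tan\alpha\le1.56\alpha$,

$$|\mathbb E[\phi_j\mid V]|\le2\alpha\Big|\sum_x\sigma_x\mu_{xj}\Big|+2\alpha^3\sum_x\mu_{xj}^2.$$

Square this and take expectations. By (11) and $\sum_x\mu_{xj}^2\le m$,

$$\mathbb E\big(\mathbb E[\phi_j\mid V]\big)^2\le\frac{16}m\sum_{x\in\text{track}}\mathbb E\mu_{xj}^2.\tag{13}$$

**The divergence.** Remove the conditioning on the trajectories. Extend $V$ to $V^+$ by appending the labels of all tracks visited more than once. Index the trajectories by $i$, and put $\bar\phi_{ij}=\mathbb E_0[\phi_{ij}\mid V^+]$.

On the joint space of labels and transcripts, the likelihood ratio of instance $j$ to instance $0$ is $\prod_i(1+uy_i\phi_{ij})$. Given $V^+$, the factors that remain random belong to distinct tracks and are independent. The likelihood ratio of $V^+$ is therefore $\prod_i(1+uy_i\bar\phi_{ij})$.

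We have $\mathbb E_0[y_i\bar\phi_{ij}]=\mathbb E_0[y_i\phi_{ij}]=0$. Also, $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. By data processing,

$$\mathrm{KL}(P_0\|P_j)\le u^2\sum_i\mathbb E_0\bar\phi_{ij}^{\,2}.$$

The expected number of trajectories that share a track with another is at most $N^2/M\le\ell/(8u^2)$. For these, use $|\bar\phi_{ij}|\le1$. For the others, $\bar\phi_{ij}=\mathbb E_0[\phi_{ij}\mid V]$ and their tracks are disjoint, so (12) and (13) apply. Summing over $j$ and using (10),

$$\frac{k\ell}4\le\frac{k\ell}8+\frac{32u^2Q}m.$$

Hence $Q\ge km\ell/(256u^2)\ge ckmN_0$. ∎
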